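# Semiquantitative Group Testing with Few Decoding Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semiquantitative group testing (SQGT) with saturation, a test reports a weighted count of its defectives, truncated to one of $\tau$ values. Cheraghchi, Gabrys and Milenkovic identify $d$ defectives among $n$ subjects nonadaptively with about $d^2\log n\log\log\tau/\log\tau$ tests and a decoder that examines two tests at a time. We determine how far decoders of this kind can go. Suppose that the tests are partitioned in advance into blocks of size at most $c$, and that the decoder makes $r$ passes, each drawing every conclusion forced by one block and the earlier passes. For large $d$ and $n\ge d^4$, the optimal number of tests is

$$d+\frac{d^{\,1+1/(2^r-1)}}{c}+\Big(\frac d\tau\Big)^2$$

up to factors polylogarithmic in $n\tau$. For one pass, bounded $c$, and $n,\tau$ at most polynomial in $d$, it is $\Theta(d^2/\log\tau)$.

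## I. Introduction

Group testing (GT), which goes back to Dorfman [1], locates at most $d$ defectives among $n$ subjects by asking which of several pools contain a defective. The standard nonadaptive designs are the disjunct matrices of Kautz and Singleton [2], in which every nondefective is cleared by a single negative test. For large $n$ they need $\Omega(d^2\log n/\log d)$ tests [3], [4], and $O(d^2\log n)$ tests suffice [5].

Semiquantitative group testing (SQGT), due to Emad and Milenkovic [6], [7], allows a subject to contribute several units of sample to a pool and reports a quantized total. In the *saturation model* with $\tau$ outcomes, totals below $\tau-1$ are reported exactly and all others are reported as $\tau-1$. For this model, Cheraghchi, Gabrys and Milenkovic [8] merged the rows of a binary design to obtain a nonadaptive scheme with $O(\frac{d^2}{\gamma}\log n)$ tests, where $\tau=(4\gamma)^\gamma$. Their decoder clears each nondefective from one of a fixed collection of disjoint pairs of tests. They also announced, without proof, a lower bound of order $d^2\log_d n/(\log\tau)^3$.

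That bound cannot hold for all decoders and all $\tau$. Kowalski and Pajak [9] gave binary matrices with $O((d/\tau)^2\log^3 n+d\,\mathrm{polylog}\,n)$ tests, together with a nearly matching lower bound; see also [10]. Their decoder also reads small blocks of tests, but it works in many phases, each using what the earlier ones found. This leaves two questions. Is the quadratic cost in [8] forced by its one-pass decoder? If so, how much does each further pass save?

Here we answer both. Let
$$\alpha_r=1+\frac1{2^r-1},\qquad\text{so that }\alpha_1=2,\ \alpha_2=\tfrac43,\ \alpha_3=\tfrac87,\ \dots$$
Our main result is that, for large $d$ and $n\ge d^4$, every matrix that can be decoded in $r$ passes over fixed disjoint blocks of at most $c$ tests has
$$\Omega\Big(\frac{d^{\alpha_r}\log n}{c\,\log\tau\,\log(d\tau)}\Big)\tag{1}$$
rows. The entries may be arbitrary nonnegative integers. For $r=1$ and bounded $c$, this proves the announced bound for a class that contains the scheme of [8]. It also lowers $(\log\tau)^3$ to $(\log\tau)^2$, and to $\log\tau$ when $\tau\le d^{O(1)}$.

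We then show that the exponent $\alpha_r$ is attained for every $r$, as long as saturation permits. With one pass and $\tau\le 2^d$, our construction removes the factor $\log\log\tau$ from the bound of [8]. With two passes over single tests, $O(d^{4/3}\log n)$ tests suffice once $\tau\ge d^{1/3}$. The constructions are probabilistic.

Iterated local inference is familiar from the definite defectives algorithm [11] and from counter braids [12], and the number of rounds of parallel peeling on random instances is studied in [13]. The exponent $\alpha_r$ also governs the selection of a maximum in $r$ rounds of comparisons [14], [15], through the same squaring recursion. We are not aware of an earlier worst-case tradeoff between tests and decoding passes, even for counting tests without saturation.

Section II defines the decoder and collects the bounds. Section III proves the lower bounds, and Section IV gives the constructions.

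## II. Terminology, Local Decoding, and Bounds

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\triangle$ denotes symmetric difference. A test matrix $\mathbf S$ is an $m\times n$ matrix of nonnegative integers. For $\tau\ge2$ and a set $I\subseteq[n]$ of defectives, test $l$ has outcome
$$\mathbf s_I(l)=\min\Big\{\tau-1,\ \sum_{x\in I}\mathbf S(l,x)\Big\}.$$
Truncating the entries at $\tau-1$ changes no outcome, so we assume that they are at most $\tau-1$. We write $\mathbf s_I(Q)$ for the outcomes of a set $Q$ of tests. The outcome of a disjoint union depends only on the outcomes of its parts. Hence, if $L$ is disjoint from $K\cup K'$,
$$\mathbf s_K(Q)=\mathbf s_{K'}(Q)\ \Longrightarrow\ \mathbf s_{K\cup L}(Q)=\mathbf s_{K'\cup L}(Q).\tag{2}$$

Fix a partition of the tests into *blocks*. At first all subjects are *undecided*. In a *pass*, each block considers all sets of size at most $d$ that agree with its own outcomes and with the decisions of earlier passes. A subject becomes decided if, for some block, these sets all give it the same status.

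Formally, for $|I|\le d$ let $U_0(I)=[n]$. Let $U_j(I)$ consist of the subjects $x$ such that for every block $Q$ there is a set $J$ with
$$|J|\le d,\qquad x\in I\triangle J\subseteq U_{j-1}(I),\qquad \mathbf s_J(Q)=\mathbf s_I(Q).\tag{3}$$
Thus $U_j(I)$ is the set of subjects still undecided after $j$ passes. No limit is placed on computation within a block.

We call $\mathbf S$ *$(r,c)$-decodable* if, for some partition into blocks of size at most $c$, one of the following holds:

- $U_r(I)\subseteq I$ for all $|I|\le d$, so that all nondefectives are cleared;
- $U_r(I)\cap I=\emptyset$ for all $|I|\le d$, so that all defectives are confirmed.

In either case the decoder knows $I$. Let $m_{r,c}=m_{r,c}(n,d,\tau)$ be the least number of rows of such a matrix. It is nonincreasing in $r$ and in $c$.

Disjunct matrices and the SQ-disjunct codes of [6] are $(1,1)$-decodable, and the nonadaptive scheme of [8] is $(1,2)$-decodable. Taking a single block imposes no restriction on the decoder.

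Any matrix that identifies all sets of size at most $d$ satisfies $\tau^m\ge\binom nd$. For $n\ge d^4$, this gives the counting bound
$$m\log\tau\ge\tfrac34\,d\log n.\tag{4}$$

The table lists the orders of our bounds on $m_{r,c}$ for fixed $r$ and $c$, large $d$, $n\ge d^4$ and $\tau\le d^{O(1)}$.

| Regime | Lower bound | Upper bound |
|---|---|---|
| $r=1$ | $\dfrac{d^2\log n}{\log\tau\log d}$ | $\dfrac{d^2\log n}{\log\tau}$ |
| $r=1$, $n\le d^{O(1)}$ | $\dfrac{d^2}{\log\tau}$ | $\dfrac{d^2}{\log\tau}$ |
| $r\ge2$, $\tau\ge\sqrt d$ | $\dfrac{d^{\alpha_r}\log n}{\log\tau\log d}$ | $\dfrac{d^{\alpha_r}\log n}{\log\tau}$ |
| $r\ge2$, $\tau\le d^{1-\alpha_r/2}$ | $\dfrac{d^2\log n}{\tau^2\log d}$ | $\dfrac{d^2\log n}{\tau^2}$ |

A factor $\log d$ remains in three of the rows. For $\tau=2$ it is the classical gap between the bounds on disjunct matrices.

## III. Lower Bounds for Local Decoding

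We show that if any $\ell$ subjects of a large population can be hidden for $j$ passes, then roughly $\ell^2/m$ subjects of a slightly smaller population can be hidden for $j+1$ passes. Half of the $\ell$ hidden subjects form a common background, which creates ambiguity in most blocks. The other half create ambiguity in the remaining blocks, separately for each subject to be protected.

Fix $\mathbf S$ and its blocks. A *background* is a pair $P_0\subseteq D\subseteq[n]$. A block $Q$ *masks* a subject $x\notin D$ if, for each of $K=P_0$ and $K=P_0\cup\{x\}$, there is a set $K'\subseteq D\cup\{x\}$ with
$$x\in K\triangle K'\quad\text{and}\quad\mathbf s_K(Q)=\mathbf s_{K'}(Q).$$
Otherwise $Q$ *exposes* $x$.

**Lemma 1.** *Let $V\subseteq[n]$ and let $0\le u<|V|$ be an integer. There is a background with $D\subseteq V$ and $|D|=u$ such that at least half of the subjects of $V\setminus D$ are exposed by at most $4m\log\tau/(u+1)$ blocks each.*

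*Proof.* Fix $T\subseteq V$ of size $u+1$. Let $K$ be a uniformly random subset of $T$, and let $\xi_x$ indicate whether $x\in K$. Say that $Q$ *determines* $x$ if all subsets of $T$ with outcome $Y=\mathbf s_K(Q)$ agree on $x$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. The $\xi_x$ are independent fair bits, so
$$\sum_{x\in T}\Pr[Q\text{ determines }x]\le\sum_{x\in T}\mathsf I(\xi_x;Y)\le\mathsf H(Y)\le|Q|\log\tau .$$

Now choose $T$ uniformly, and then $x\in T$ uniformly. Summing over blocks shows that the expected number of blocks determining $x$ is at most $m\log\tau/(u+1)$.

Put $D=T\setminus\{x\}$ and $P_0=K\setminus\{x\}$. Given $(D,P_0)$, the subject $x$ is uniform in $V\setminus D$, and $\xi_x$ is an independent fair bit. A block that exposes $x$ determines it for at least one value of $\xi_x$. The expected number of exposing blocks is therefore at most $2m\log\tau/(u+1)$. Fix $(D,P_0)$ for which the conditional expectation obeys this bound, and apply Markov's inequality. ∎

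For the next two lemmas, assume that $d\ge 2$, that $n\ge d^4$, and that (4) holds. Set
$$\beta=\frac{16\,c\log(d\tau)}{\log n},\qquad k=\lceil\beta\rceil,\qquad t=\max\{1,\lfloor1/\beta\rfloor\},\qquad M=\beta\,m\log\tau,$$
and assume also that
$$M\le d^2/136.\tag{5}$$
At least one of $k,t$ equals $1$, and $\beta\le k/t\le2\beta$. From (4) we get $M\ge d$ and $t\le m$. From (4) and (5) we get $k\le d$.

A *trade* for a set $R$ of tests is a pair of disjoint sets $A,A'$, each of size at most $k$, such that
$$\sum_{x\in A}\mathbf S(l,x)=\sum_{x\in A'}\mathbf S(l,x)\qquad\text{for all }l\in R.$$
Call $x\in V$ *flexible in $V$* if the following holds. For every union $R$ of at most $t$ blocks and every $F\subseteq V\setminus\{x\}$ with $|F|\le d$, there is a trade for $R$ with $x\in A\cup A'\subseteq V\setminus F$.

The next lemma plays the role of the count of own subsets in the theory of cover-free families [4].

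**Lemma 2.** *For every $V\subseteq[n]$, all but at most $9n^{13/16}$ subjects of $V$ are flexible in $V$.*

*Proof.* Fix $R$. Let $Z$ be the set of $x\in V$ for which the condition fails with this $R$ and some set $F_x$. Join $x,y\in Z$ if $y\in F_x$ or $x\in F_y$. This graph has average degree at most $2d$, so it has an independent set of size at least $|Z|/(2d+1)$.

Let $N=\lceil2kn^{1/16}\rceil$, and suppose that there is an independent set of size $N$. It has $\binom Nk\ge(N/k)^k>n^{k/16}$ subsets of size $k$. Their column sums on $R$ take at most
$$(k\tau)^{tc}\le(d\tau)^{tc}=n^{t\beta/16}\le n^{k/16}$$
values. Two of the subsets therefore have equal sums, and removing their intersection leaves a nonempty trade. For any member $x$ of this trade, independence shows that the trade avoids $F_x$. This contradicts the choice of $F_x$. Hence
$$|Z|<(2d+1)N\le9dk\,n^{1/16}.$$

There are at most $(em/t)^t$ choices of $R$. By (5), $emk/t\le2eM\le d^2$, so $k(em/t)^t\le d^{2t}$. Moreover $d^{2t}\le n^{1/2}$, because either $t=1$ or $t\le\log n/(16\log d)$. The number of subjects that are not flexible is thus at most $9d\,n^{1/16}n^{1/2}\le9n^{13/16}$. ∎

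For real $\ell>0$, call $V$ *$(j,\ell)$-hideable* if for all $P\subseteq W\subseteq V$ with $|W|\le\ell$ there is a set $I$ such that
$$I\cap W=P,\qquad|I\cup W|\le d,\qquad W\subseteq U_j(I).$$
In words, any $\ell$ subjects of $V$, with any prescribed statuses, can be kept undecided for $j$ passes. Taking $I=P$ shows that $[n]$ is $(0,d)$-hideable.

**Lemma 3.** *Let $V$ be $(j,\ell)$-hideable, where $\ell\le d$ and $|V|\ge37n^{13/16}$. Then some $V'\subseteq V$ with $|V'|\ge|V|/4$ is $\big(j+1,\frac{\ell^2}{68M}\big)$-hideable.*

*Proof.* Apply Lemma 1 with $u=\lfloor\ell/2\rfloor$ to obtain $P_0\subseteq D\subseteq V$. Let $e_x$ be the number of blocks that expose $x$. Let $V'$ consist of the subjects $x\in V\setminus D$ that are flexible in $V$ and satisfy $e_x\le8m\log\tau/\ell$. By Lemmas 1 and 2,
$$|V'|\ge\tfrac12\big(|V|-\tfrac d2\big)-9n^{13/16}\ge|V|/4 .$$

Let $P\subseteq W\subseteq V'$ with $|W|\le\ell^2/(68M)$. We enlarge $(W,P)$ to a pair $(W^+,P^+)$, starting from $W^+=W\cup D$ and $P^+=P\cup P_0$. For each $x\in W$, split the blocks that expose $x$ into $\lceil e_x/t\rceil$ groups of at most $t$ blocks. Handle each such group as follows.

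1. Choose a trade for the tests of the group that lies in $V$ and meets the current $W^+$ exactly in $x$.
2. Name its sides so that $x\in A$ if $x\in P$, and $x\in A'$ otherwise.
3. Add $A\cup A'$ to $W^+$, and add $A$ to $P^+$.

Since $t=1$ or $k=1$, the subject $x$ and its trades contribute at most
$$1+(2k-1)\lceil e_x/t\rceil\le2+4\beta e_x\le2+\frac{32M}\ell\le\frac{34M}\ell$$
elements to $W^+$. Thus throughout the process
$$|W^+|\le\frac\ell2+|W|\,\frac{34M}{\ell}\le\ell\le d,$$
and flexibility guarantees that step 1 can always be carried out.

At the end, $P^+\cap W=P$ and $P^+\cap D=P_0$, and $P^+\cap(A\cup A')=A$ for each chosen trade. Since $V$ is $(j,\ell)$-hideable, there is a set $I$ with
$$I\cap W^+=P^+,\qquad |I\cup W^+|\le d,\qquad W^+\subseteq U_j(I).$$

It remains to show that $W\subseteq U_{j+1}(I)$. Fix $x\in W$ and a block $Q$.

- If $Q$ masks $x$, put $T=D\cup\{x\}$ and $K=I\cap T$, and take $K'$ from the definition of masking.
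- If $Q$ exposes $x$, take the trade chosen for $x$ and the group containing $Q$. Put $T=A\cup A'$, $K=A$ and $K'=A'$.

In both cases $K=I\cap T$, $K'\subseteq T\subseteq W^+$, $x\in K\triangle K'$ and $\mathbf s_K(Q)=\mathbf s_{K'}(Q)$. Let $J=(I\setminus T)\cup K'$. By (2), $\mathbf s_J(Q)=\mathbf s_I(Q)$. Also $|J|\le|I\cup W^+|\le d$ and $x\in I\triangle J\subseteq W^+\subseteq U_j(I)$. This is condition (3) for pass $j+1$. ∎

Iterating the lemma gives the main result.

**Theorem 4.** *For $d\ge2^{24}$, $n\ge d^4$, $\tau\ge2$ and all $r,c\ge1$,*
$$m_{r,c}\ \ge\ \frac1{2176}\cdot\frac{d^{\alpha_r}\log n}{c\,\log\tau\,\log(d\tau)}.$$

*Proof.* If $2^r-1\ge\log d$, then $d^{\alpha_r}\le2d$ and the bound follows from (4). We may therefore assume that $4^r\le4\log^2d$.

Suppose that an $(r,c)$-decodable matrix violates the bound. Then $136M<d^{\alpha_r}\le d^2$, so (5) holds. Put $\ell_0=d$ and $\ell_{j+1}=\ell_j^2/(68M)$. This sequence decreases, because $M\ge d$.

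For $d\ge2^{24}$ we have $n^{3/16}\ge d^{3/4}\ge148\log^2d$, and so $n/4^r\ge37n^{13/16}$. We can thus apply Lemma 3 $r$ times, starting from $[n]$. We obtain an $(r,\ell_r)$-hideable set with at least two elements, where
$$\ell_r=\frac{d^{2^r}}{(68M)^{2^r-1}}=\Big(\frac{d^{\alpha_r}}{68M}\Big)^{2^r-1}\ge2.$$
Choose two of its elements $x,y$, and take $W=\{x,y\}$ and $P=\{x\}$. The resulting set $I$ has size at most $d$, and $U_r(I)$ contains both a defective and a nondefective. This contradicts decodability. ∎

Definition (3) makes sense for any quantizer, and the theorem carries over when the sample sizes are bounded.

**Corollary 5.** *Let $d\ge2^{24}$ and $n\ge d^4$. For arbitrary SQGT thresholds, an $(r,c)$-decodable matrix with entries in $\{0,\dots,a\}$ has $\Omega\big(d^{\alpha_r}\log n/(c\log^2(da))\big)$ rows.*

*Proof.* By induction on $j$, replacing the quantized outcomes by the exact sums can only shrink $U_j(I)$. On sets of size at most $d$, the exact sums are the outcomes of the saturation model with $\tau=da+1$. Apply Theorem 4. ∎

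For small $\tau$ there is a second obstruction, which applies to every decoder. Bounds of this type are known for binary matrices [9], [10]. We include a proof that allows arbitrary entries.

A family of sets is *$s$-cover-free* if no member lies in the union of at most $s$ others. Füredi [4] proved that for $s\ge2$, such a family of subsets of $[m]$, $m>s$, has at most $s+\binom mv$ members, where $v=\lceil(m-s)/\binom{s+1}2\rceil$.

**Lemma 6.** *Let $d\ge2^{24}$, $n\ge d^4$ and $2\le\tau\le d/2$. Every matrix that identifies all sets of size at most $d$ has $\Omega\big((d/\tau)^2\log n/\log d\big)$ rows.*

*Proof.* Let $s=\lfloor(d-1)/(\tau-1)\rfloor$, so that $s\ge\max\{2,d/(2\tau)\}$. A *cover* of $x$ is a set of at most $s$ other subjects that meets every test containing $x$. Covers are nonempty, since $x$ lies in some test.

If $x$ had $\tau-1$ disjoint covers, their union $I$ would have size at most $d-1$ and would saturate every test containing $x$. Then $I$ and $I\cup\{x\}$ would have the same outcomes, which is impossible. The union $F_x$ of a maximal family of disjoint covers therefore has fewer than $d$ elements, and it meets every cover of $x$.

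As in Lemma 2, there is a set of at least $n/(2d+1)$ subjects that is disjoint from $F_x$ for each of its members $x$. The supports of their columns form an $s$-cover-free family. By (4) we have $m>s$, so $v\ge1$ and $m\le2s^2v$. Füredi's bound gives
$$\frac n{2d+1}-s\le\binom mv\le(2es^2)^v.$$
Since $s\le d$ and $n\ge d^4$, this forces $v\ge2$ and $v=\Omega(\log n/\log d)$. Finally, $m>(v-1)\binom{s+1}2\ge vs^2/4$. ∎

## IV. Nonadaptive SQGT with $r$ Passes

Our matrices are stacks of $r$ submatrices. All tests are performed at once, and the $j$-th submatrix is designed for the $j$-th pass.

As in [8], we merge $\gamma$ binary rows into one test. In place of the powers of $4\gamma$ used there, we take weights of Sidon type, which are only exponential in $\gamma$. Sequences of this kind were used for SQGT in [7].

**Claim 7.** *For every $\gamma\ge1$ there are positive integers $b_1,\dots,b_\gamma\le32^\gamma$ with the following property. If $\nu,\nu'\in\mathbb Z_{\ge0}^\gamma$, $\sum_i\nu_i\le\gamma$ and $\sum_i\nu_ib_i=\sum_i\nu_i'b_i$, then $\nu=\nu'$. For $\gamma=1$ we may take $b_1=1$.*

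*Proof.* The case $\gamma=1$ is clear. In general, write $|\nu|=\sum_i\nu_i$. There are $\binom{2\gamma}\gamma\le4^\gamma$ vectors with $|\nu|\le\gamma$. For independent uniform $a_i\in[16^\gamma]$, two given vectors have the same value of $\sum_i\nu_ia_i$ with probability at most $16^{-\gamma}$. Some choice of the $a_i$ therefore makes all these values distinct.

Put $G=\gamma16^\gamma$ and $b_i=G+a_i\le32^\gamma$. If $|\nu|\le\gamma$ and $|\nu'|>|\nu|$, then
$$\sum_i\nu_ib_i\le(|\nu|+1)G<\sum_i\nu'_ib_i.$$
The case $|\nu'|<|\nu|$ is symmetric. Equal sums thus force $|\nu|=|\nu'|$, then $\sum_i\nu_ia_i=\sum_i\nu_i'a_i$, and hence $\nu=\nu'$. ∎

A *$\gamma$-test* is a pool $T$ in which each member has a *class* $i\in[\gamma]$ and contributes $b_i$ units.

**Claim 8.** *Let $I,U\subseteq[n]$, let $E$ be either $U\cap I$ or $U\setminus I$, and let $x\in U\setminus E$. Suppose that $x$ lies in the pool $T$ of a $\gamma$-test $l$ such that*

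- *$\mathbf s_I(l)\le\tau-2$;*
- *$|E\cap T|\le\gamma$;*
- *no member of $E\cap T$ has the class of $x$.*

*Then $\mathbf s_J(l)\ne\mathbf s_I(l)$ for every $J$ with $x\in I\triangle J\subseteq U$.*

*Proof.* Suppose that the outcomes agree. The test is not saturated, so $(I\setminus J)\cap T$ and $(J\setminus I)\cap T$ have equal total weight. One of these sets lies in $E\cap T$, and the other contains $x$. By Claim 7 they have the same number of members in each class. Hence $E\cap T$ has a member in the class of $x$, a contradiction. ∎

The pools come from random hashing. Given maps $g_1,\dots,g_w:[n]\to[q]$, say that $E$ *$h$-crowds* $x$ in layer $i$ if at least $h$ members $y$ of $E\setminus\{x\}$ satisfy $g_i(y)=g_i(x)$. The next lemma is a standard expansion estimate, close to the selectors under interference of [9].

**Lemma 9.** *Let $n\ge3$, let $h\ge1$ be an integer, and let $1\le\ell\le\lambda$ be real. Suppose that $q\ge150\lambda$ and $w\ge36(\lambda/\ell)\log n$, and that all values $g_i(x)$ are independent and uniform. With probability at least $1-2/n^2$, the following holds for every $E$ with $|E|\le h\lambda$: fewer than $\ell$ subjects are $h$-crowded by $E$ in at least $w/3$ layers.*

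*Proof.* We use the following bound twice. If each of $N$ events has probability at most $p$ conditionally on the outcomes of the earlier ones, then at least $a$ of them occur with probability at most $(eNp/a)^a$.

Let $z=\lceil\ell\rceil\le2\lambda$, and fix $X\subseteq[n]$ of size $z$. Call $(x,i)\in X\times[w]$ a *repeat* if $g_i(x)=g_i(x')$ for some smaller $x'\in X$. The probability of at least $zw/12$ repeats is at most
$$(12ez/q)^{zw/12}\le2^{-zw/12}\le n^{-3z}.$$

Now also fix $E$. Call $(y,i)\in(E\setminus X)\times[w]$ a *hit* if $g_i(y)\in g_i(X)$. Given the values on $X$, the probability of at least $hzw/6$ hits is at most
$$(6e\lambda/q)^{hzw/6}\le2^{-hzw/6}\le n^{-3z-3h\lambda}.$$
There are at most $n^z$ sets $X$ and at most $n^{2h\lambda}$ sets $E$. With probability at least $1-2/n^2$, neither event occurs for any of them.

Suppose nevertheless that every member of some $X$ is $h$-crowded by some $E$ in at least $w/3$ layers. Since there are fewer than $zw/12$ repeats, fewer than $zw/6$ pairs $(x,i)$ share their value with another member of $X$. At least $zw/6$ crowded pairs remain. Each accounts for at least $h$ hits, and different pairs account for different hits. This gives at least $hzw/6$ hits, a contradiction. ∎

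The parameters of the submatrices follow the same squaring recursion as the lower bound.

**Claim 10.** *Given $\ell_0,h\ge1$, $\mu>0$ and $r\ge1$, define for $1\le j\le r$*
$$\Lambda=\max\Big\{\frac{\ell_0^{\alpha_r}}{h^2},\frac{\ell_0}h,\mu^2,1\Big\},\qquad\lambda_j=\max\Big\{\frac{\ell_{j-1}}h,\mu,1\Big\},\qquad\ell_j=\max\Big\{1,\frac{\lambda_j^2}\Lambda\Big\}.$$
*Then $1\le\ell_j\le\lambda_j$, $\lambda_j^2/\ell_j\le\Lambda$, and $\ell_r=1$.*

*Proof.* We have $\lambda_1\le\Lambda$. If $\lambda_j\le\Lambda$, then $\ell_j\le\lambda_j$, and so $\lambda_{j+1}\le\Lambda$. This proves the first assertion, and the second is immediate.

The definitions give $\ell_j\le\max\{1,\ell_{j-1}^2/\ell_0^{\alpha_r}\}$. The exponent $\alpha_r-2^j(\alpha_r-1)$ is nonnegative for $j\le r$, so induction yields $\ell_j\le\ell_0^{\alpha_r-2^j(\alpha_r-1)}$. At $j=r$ the exponent is zero. ∎

**Lemma 11.** *Let $n\ge3$, and let $d,r,\gamma,\ell_0$ be positive integers with $\gamma\le\ell_0$ and $2\cdot32^\gamma\le\tau$. There is a matrix with*
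$$O\Big(r\Big(\frac{\ell_0^{\alpha_r}}\gamma+\ell_0+2^{11\gamma}\frac{d^2}{\tau^2}\Big)\log n\Big)$$
*rows that has the following properties.*

*(a) If $\ell_0=d$, it is $(r,1)$-decodable.*

*(b) If $I,J\subseteq[n]$ satisfy $|I|\le d$, $|I\setminus J|\le\ell_0$ and $\mathbf s_I=\mathbf s_J$, then $I=J$.*

*Proof.* Let $H=\lfloor(\tau-2)/32^\gamma\rfloor\ge\tau/(4\cdot32^\gamma)$. A $\gamma$-test with at most $H$ defectives has outcome at most $\tau-2$. Apply Claim 10 with $h=\gamma$ and $\mu=d/H$.

For the $j$-th submatrix, put
$$q=\lceil150\lambda_j\rceil,\qquad w=\lceil108\gamma(\lambda_j/\ell_j)\log n\rceil .$$
In each of $w$ layers, give every subject an independent uniform pair (pool, class) in $[q]\times[\gamma]$. This defines $qw=O(\gamma\Lambda\log n)$ $\gamma$-tests. Since $\gamma\mu^2\le16\cdot2^{11\gamma}(d/\tau)^2$, the total number of rows is as claimed.

Apply Lemma 9 three times, always with $\ell=\max\{1,\ell_j/3\}$:

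- to the pair (pool, class), with $h=1$ and $\lambda=\gamma\lambda_j$;
- to the pool, with $h=\gamma$ and $\lambda=\lambda_j$;
- to the pool, with $h=H$ and $\lambda=\lambda_j$.

As $6/n^2<1$, we may fix a choice for which all three conclusions hold.

Let $|I|\le d\le H\lambda_j$ and $|E|\le\ell_{j-1}\le\gamma\lambda_j$. Use the first two conclusions for $E$ and the third for $I$. The three exceptional sets together contain fewer than $\ell_j$ subjects; they are empty if $\ell_j\le3$. Every other subject $x$ has a layer in which it is crowded in none of the three senses. If $x\notin E$, its pool in that layer contains at most $H$ defectives, fewer than $\gamma$ members of $E$, and no member of $E$ in the class of $x$. Claim 8 now gives:

$(*)$ *If $|I|\le d$, $E\in\{U\cap I,\,U\setminus I\}$ and $|E|\le\ell_{j-1}$, then for all but fewer than $\ell_j$ subjects $x\in U\setminus E$, a single test distinguishes $I$ from every $J$ with $x\in I\triangle J\subseteq U$.*

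For (a), apply $(*)$ with $U=U_{j-1}(I)$ for $j=1,\dots,r$. Initially at most $\ell_0$ defectives are undecided. After the first pass, fewer than $\ell_1$ nondefectives are undecided. After the second, fewer than $\ell_2$ defectives are undecided, and so on. Since $\ell_r=1$, we get $U_r(I)\subseteq I$ for odd $r$ and $U_r(I)\cap I=\emptyset$ for even $r$.

For (b), apply $(*)$ with $U=I\triangle J$ for every $j$. No test distinguishes $I$ from $J$, so $|J\setminus I|<\ell_1$, $|I\setminus J|<\ell_2$, and so on. After $r$ steps one of the two differences is empty. One more application, with $j=r$ and $E=\emptyset$, shows that the other is empty too. ∎

**Theorem 12.** *Let $n>d\ge2$ and $\tau\ge2$.*

1. *For every $r$, $m_{r,1}=O\big(r\,(d^{\alpha_r}+(d/\tau)^2)\log n\big)$, and binary matrices suffice.*
2. *For fixed $r$ and $\sqrt d\le\tau\le d^{O(1)}$, $m_{r,1}=O(d^{\alpha_r}\log n/\log\tau)$.*
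3. *For $\tau\le2^d$, $m_{1,1}=O(d^2\log n/\log\tau)$.*
4. *For $\tau\le2^d$ and any integer $k$ with $n\le d^k$, $m_{1,1}=O(k^2d^2/\log\tau)$.*

*Proof.* When $\tau$ is bounded by a constant, parts 1–3 follow from a $d$-disjunct matrix with $O(d^2\log n)$ rows [5]; in part 2, $d$ is then bounded as well. Otherwise apply Lemma 11(a). Take $\gamma=1$ for part 1. For part 2 take $\gamma=\lfloor2^{-r}(\log d)/12\rfloor$, so that $2^{11\gamma}(d/\tau)^2\le2^{11\gamma}d=O(d^{\alpha_r}/\gamma)$. For part 3 take $\gamma=\lfloor(\log\tau)/11\rfloor$, so that $\gamma\le d$ and $2^{11\gamma}(d/\tau)^2\le d^2/\tau$.

For part 4, we apply the averaging argument of [8] to a Reed–Solomon code, the code used in [2]. Let $\gamma=\max\{1,\lfloor(\log\tau)/11\rfloor\}$, and choose a prime $q$ with $3kd<q\le6kd$. Assign to the subjects distinct polynomials $f_x$ over $\mathbb F_q=\{0,\dots,q-1\}$, of degree at most $k$ and with zero constant term. In layer $a\in\mathbb F_q$, put $x$ in pool $\lfloor f_x(a)/\gamma\rfloor$ with class $1+(f_x(a)\bmod\gamma)$. This gives $q\lceil q/\gamma\rceil=O(k^2d^2/\gamma)$ tests.

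Let $|I|\le d$ and $x\notin I$. For $y\in I$, the polynomial $f_x-f_y$ is not constant, so it takes each value at most $k$ times. Hence at most $kd$ layers have a defective with the same pool and class as $x$. Likewise, $x$ shares its pool with $y$ in layer $a$ for at most $(2\gamma-1)kd$ pairs $(a,y)$. So at most $2kd$ layers have $\gamma$ or more defectives in the pool of $x$.

As $q>3kd$, some layer is of neither kind. The test containing $x$ in that layer has outcome at most $(\gamma-1)32^\gamma\le\tau-2$. Claim 8, with $U=[n]$ and $E=I$, shows that it clears $x$. ∎

Theorem 4 and part 4 determine the order of the one-pass optimum in the polynomial regime.

**Corollary 13.** *Fix $c\ge1$ and $k\ge4$. For large $d$, $d^4\le n\le d^k$ and $2\le\tau\le d^k$,*
$$m_{1,c}=\Theta\big(d^2/\log\tau\big).$$

Finally, we let the block size grow. Each pool now carries a small matrix of its own.

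**Theorem 14.** *Let $d\ge2^{24}$, $n\ge d^4$, $\tau\ge2$ and $r,c\ge1$, and put*
$$\Phi=d+\frac{d^{\alpha_r}}c+\Big(\frac d\tau\Big)^2 .$$
*Then $m_{r,c}=\Omega\big(\Phi/\log^2(n\tau)\big)$ and $m_{r,c}=O(\Phi\log^6n)$, with absolute constants.*

*Proof.* The three terms of the lower bound come from (4), Theorem 4 and Lemma 6. When $\tau>d/2$, the third term is dominated by the first.

For the upper bound, let $r_0=\lceil\log(1+\log d)\rceil\le\log n$. Then $h^{\alpha_{r_0}}\le2h$ for all $1\le h\le d$, so we may assume that $r\le r_0$. We may also assume that $\tau\ge64$, since otherwise Theorem 12(1) suffices.

For an integer $1\le h\le d$, put $d'=\lceil\tau\sqrt h\rceil$. Apply Lemma 11 with $(d',r_0,1,h)$ in place of $(d,r,\gamma,\ell_0)$. This gives a matrix $\mathbf S'$ with at most $Ch\log^2n$ rows, for an absolute constant $C$. If $c<C\log^2n$, Theorem 12(1) again suffices. Otherwise choose
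$$h=\min\{d,\lfloor c/(C\log^2n)\rfloor\},$$
so that $\mathbf S'$ has at most $c$ rows.

Apply Claim 10 with $\ell_0=d$, this $h$, and $\mu=d/d'$. For each $j\le r$, hash the subjects into $\lceil150\lambda_j\rceil$ pools in each of $\lceil108(\lambda_j/\ell_j)\log n\rceil$ layers. Choose the maps so that the conclusion of Lemma 9 holds with $\lambda=\lambda_j$ and $\ell=\max\{1,\ell_j/3\}$, both for $h$-crowding and for $d'$-crowding. For each pool $T$, form one block by setting the columns of $\mathbf S'$ outside $T$ to zero.

Suppose that $E=U_{j-1}(I)\cap I$ has at most $\ell_{j-1}$ members. Then all but fewer than $\ell_j$ subjects lie in a pool $T$ with $|E\cap T|\le h$ and $|I\cap T|\le d'$. Let $J$ satisfy $I\triangle J\subseteq U_{j-1}(I)$ and have the same outcomes as $I$ on the block of such a pool. Since $(I\setminus J)\cap T\subseteq E\cap T$, Lemma 11(b) gives $J\cap T=I\cap T$. Every member of $T$ is therefore decided after pass $j$. By induction $|U_j(I)|<\ell_j$ for all $1\le j\le r$, and so $U_r(I)=\emptyset$.

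There are $O(r\Lambda\log n)$ blocks, each with at most $Ch\log^2n$ tests. Moreover,
$$h\Lambda\le\frac{d^{\alpha_r}}h+d+\Big(\frac d\tau\Big)^2=O(\Phi\log^2n).$$
As $r\le\log n$, the total is $O(\Phi\log^6n)$. ∎

**Open Problems.** Theorem 4 concerns zero-error inference from disjoint blocks that are fixed in advance. We leave open:

- whether a nearly quadratic bound holds for one pass when a subject may be cleared by any $c$ tests, chosen after the outcomes are seen;
- the tradeoff for $n<d^4$;
- explicit matrices that attain the exponent $\alpha_r$ for $r\ge2$.
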